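\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\etal}{\textit{et al.}}
\allowdisplaybreaks

\begin{document}
\title{Near-Optimality of Phase Embeddings for Shift-Closed Classes of Low-Degree Functions on the Boolean Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The functions that a variational linear quantum model can express are determined by its embedding. Embeddings of Boolean data have mostly been analyzed one at a time, or for one class of target functions at a time. Here we compare all embeddings with phase embeddings, which apply a single layer of data-dependent Pauli-$\mathsf{Z}$ gates to a data-independent state. Consider a class of $[-1,1]$-valued functions of degree at most $d$ on $n$ bits that is closed under negating input bits, and suppose that some $m$-qubit embedding expresses it with observables of norm one. We prove that a phase embedding, stored on $O(md^2\eta^{-3}\log n)$ qubits, expresses the class with the same norm and additional error $\eta$ on every input. If the original representation is exact, then $O(d\log n)$ qubits suffice for an exact representation with norm $O(\lceil m/d\rceil)^{d/2}$. For such classes and fixed degree, qubits can therefore be exchanged for measurement shots at a polynomial rate, and a semidefinite program determines the best exact embedding up to polynomial factors. If the class is also closed under permutations, one explicit product embedding is optimal up to a factor polynomial in $d$, $1/\eta$ and $\log n$. All results assume universal trainable gates. Lastly, the method determines, up to a logarithmic factor, the one-way quantum communication complexity of the Boolean hidden partition problem for every fixed predicate of odd sign degree at least three.
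\end{abstract}

\begin{IEEEkeywords}
quantum machine learning, quantum embeddings, expressivity, Fourier analysis, Boolean cube
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
A data set with categorical features often has far more binary variables than a quantum processor has qubits. A \emph{variational linear quantum model} must then compress its input $b\in\B^n=\{0,1\}^n$ into a state $\rho(b)$ on $m<n$ qubits, on which it measures a trainable observable $O$. The embedding $\rho$ is chosen before the target function is known. Two resources describe such a model: the number of qubits, and the norm of $O$, which controls the number of measurement shots.

Herman \etal~\cite{herman} studied two embeddings of the Boolean cube. Their \emph{phase embedding} expresses every function using $n$ qubits. The embedding of Yano \etal~\cite{yano}, built from quantum random access codes (QRACs), expresses certain low-degree functions using $\lceil n/3\rceil$ qubits. Herman \etal\ enlarged the expressible classes through ensembles, classical preprocessing and serial repetition, and they asked what can be expressed when the spectrum of the observable is fixed. These constructions raise a more basic question. Given a class of low-degree functions, what is the best embedding for it?

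Answers are known for particular classes. Nayak~\cite{nayak} treated single bits, and Ben-Aroya \etal~\cite{brw} treated parities of $d$ bits by means of a hypercontractive inequality for matrices. Doriguello and Montanaro~\cite{dmqrac} extended this to a fixed predicate evaluated on an arbitrary tuple of bits. Jerbi \etal~\cite{jerbi} showed that linear models need $\Omega(n)$ qubits for the class of all parities. In the other direction, the hidden matching problem~\cite{gkkrw} gives a class of quadratic functions for which $O(\log n)$ qubits replace $\Omega(\sqrt n)$ classical bits. The answer thus depends strongly on the class, even at degree two. Farokhi and Xiao~\cite{fx} identified encodings that are optimal for a task-independent information measure, which is a different criterion.

The closest earlier work in method is that of Lee \etal~\cite{lrs}. They compared arbitrary semidefinite relaxations of constraint satisfaction problems with the sum-of-squares hierarchy. Their proof uses quantum entropy to approximate a matrix-valued function by a low-degree square, and it passes to a small subset of the variables. For bounded observables, we obtain a comparison that keeps all of the variables and holds on every input.

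We pursue two directions.
\begin{enumerate}
\item We ask whether an elaborate embedding can use far fewer qubits than a phase embedding. For this purpose, we allow the layer of $\mathsf Z$ gates in \cite{herman} to act on any data-independent state. If that state is supported on strings of Hamming weight at most $k$, we say that the phase embedding has \emph{weight} $k$. It can then be stored on $O(k\log n)$ qubits.
\item We ask how many additional shots are needed when the number of qubits is reduced below that of a given embedding.
\end{enumerate}
Most of our results concern \emph{shift-closed} classes, meaning classes that are unchanged when any input bit is negated. This is natural for categorical data, where it is arbitrary which value of a feature is called $0$.

\subsection{Main Results}
Let $\cF$ be a shift-closed class of $[-1,1]$-valued functions of degree at most $d$. Suppose that an arbitrary $m$-qubit embedding expresses $\cF$ with norm one and uniform error $\varepsilon$.
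\begin{enumerate}
\item A phase embedding of weight $O(md^2/\eta^3)$ expresses $\cF$ with norm one and error $\varepsilon+\eta$ (Theorem~\ref{thm:equal}). The order $md^2$ of the weight is optimal (Theorem~\ref{thm:sharp}).
\item If $\varepsilon=0$, a phase embedding of weight $d$ expresses $\cF$ exactly with norm $O(\lceil m/d\rceil)^{d/2}$ (Theorem~\ref{thm:log}). This norm is optimal for weight $d$ up to a factor $2^{O(d)}$. Without shift closure, $O(d\log n)$ qubits still suffice, with a more general embedding and with the number of shots averaged over uniform inputs.
\item If $\varepsilon=0$ and $1\le k\le m$, then norm $O(m/k)^{d/2}$ and error $\eta$ are attained at weight $k$ times a polynomial in $d$, $\log(m/k)$ and $\log(1/\eta)$ (Theorem~\ref{thm:tradeoff}).
\item If $\cF$ is also closed under permutations, the input state can be an explicit product state of mean weight $O(md^4/\eta^6)$, with norm one and error $\varepsilon+\eta$ (Theorem~\ref{thm:product}). This state does not otherwise depend on $\cF$.
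\end{enumerate}
The same tools reduce lower bounds for arbitrary embeddings to counting arguments. For the hidden partition problem with a fixed predicate of sign degree $d\ge3$, Bun \etal~\cite{bdkv} placed the one-way quantum complexity between $\Omega(n^{1-2/d})$ and $O(n^{1-1/\lceil d/2\rceil}\log n)$. The exponents differ when $d$ is odd. Theorem~\ref{thm:bhp} shows that the upper exponent is the correct one.

As in \cite{herman}, the trainable block is assumed to be universal. We make no claim about its depth or about trainability.

\subsection{Paper Organization}
Section~\ref{sec:prelims} fixes notation and defines the models. Section~\ref{sec:embeddings} proves the four simulation theorems. Section~\ref{sec:examples} gives examples, including those that show sharpness, and Section~\ref{sec:conclusion} lists open questions. The appendix treats the hidden partition problem.

\section{Preliminaries}
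\label{sec:prelims}
Throughout, $m\ge1$ and $1\le d\le n$ are integers, and $0<\eta\le1$.

\subsection{Fourier Analysis on the Boolean Cube}
We identify strings in $\B^n$ with subsets of $[n]$ and write $|s|$ for the Hamming weight. Let $N_k:=\sum_{j\le k}\binom nj\le(n+1)^k$. Expectations over strings are uniform unless stated otherwise. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Distances between real functions are measured in the uniform norm $\|\cdot\|_\infty$.

Let $\chi_s(b):=(-1)^{s\cdot b}$. A scalar-, vector- or matrix-valued function $A$ on $\B^n$ has the expansion $A=\sum_s\widehat A(s)\chi_s$, where $\widehat A(s)=\E[A\chi_s]$. Its \emph{degree} is the largest $|s|$ with $\widehat A(s)\ne0$, and $A^{\le d}$ is the sum of the terms with $|s|\le d$. A \emph{shift} of $A$ is a function $b\mapsto A(a\oplus b)$. The noise operator is
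\begin{equation}
T_rA:=\sum_s r^{|s|}\widehat A(s)\chi_s .
\end{equation}
For $r\in[-1,1]$, it is an average of shifts~\cite{odonnell}. Noise can be controlled on low-degree functions in two standard ways.

\begin{lemma}
\label{lem:poly}
Let $f:\B^n\to\mathbb R$ have degree at most $d$, and let $0<r\le1$.
\begin{enumerate}
\item[(a)] $\|f-T_rf\|_\infty\le(1-r)d^2\|f\|_\infty$.
\item[(b)] There are $t_j\in[-1,1]$ and $c_j\in\mathbb R$, depending only on $d$ and $r$, such that $f=\sum_{j=0}^dc_jT_{t_j}T_rf$ and $\sum_j|c_j|\le(2/r)^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $b$, the polynomial $t\mapsto T_tf(b)$ has degree at most $d$ and is bounded by $\|f\|_\infty$ on $[-1,1]$. By Markov's polynomial inequality, its derivative there is at most $d^2\|f\|_\infty$ in absolute value. This gives (a).

For (b), interpolate $t\mapsto T_{tr}f(b)$ at the nodes $t_j=\cos(j\pi/d)$ and evaluate at $t=1/r$. The Lagrange coefficients satisfy $(-1)^jc_j\ge0$. The Chebyshev polynomial $C_d$ satisfies $C_d(t_j)=(-1)^j$, so $\sum_j|c_j|=C_d(1/r)\le(2/r)^d$.
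\end{proof}

\subsection{Variational Linear Quantum Models}
An \emph{$m$-qubit embedding} assigns an $m$-qubit density matrix $\rho_\omega(b)$ to each input $b$ and each value of a classical seed $\omega$. The seed has finitely many values, and its distribution depends on neither the input nor the target. The embedding \emph{expresses a class $\cF$ with norm $\Lambda$ and error $\varepsilon$} if, for each $f\in\cF$, there are Hermitian $O_\omega$ with $\|O_\omega\|\le\Lambda$ such that
\begin{equation}
\label{eqn:model}
\big|\E_\omega\Tr[O_\omega\rho_\omega(b)]-f(b)\big|\le\varepsilon\qquad\forall b\in\B^n .
\end{equation}
The representation is \emph{exact} if $\varepsilon=0$. The output of the model can be estimated to precision $\delta$ from $O(\Lambda^2/\delta^2)$ shots.

This definition includes the QRAC embedding, arbitrary classical preprocessing, and serial repetitions with fixed intermediate gates. It also includes an ensemble $\sum_i\Tr[O_i\rho_i(b)]$ with $\|O_i\|\le\Lambda_i$: take $\Lambda=\sum_i\Lambda_i$ and let the seed select member $i$ with probability $\Lambda_i/\Lambda$. It excludes data re-uploading, in which the gates between repetitions depend on the target.

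Bounding the norm is equivalent, up to one qubit, to fixing the measured observable to be a multiple of $\mathsf Z\otimes\cdots\otimes\mathsf Z$. Indeed, if $\|O\|\le1$, then $\mathsf Z\otimes O+\mathsf X\otimes\sqrt{\mathbb I-O^2}$ is a traceless Hermitian involution. It therefore equals $W^\dagger\mathsf Z^{\otimes(m+1)}W$ for a unitary $W$, and it reproduces $O$ when the first qubit is in the state $\ket0$. Our results thus bear on the fixed-spectrum question of \cite{herman}.

A class is \emph{shift-closed} if it contains all shifts of its members. Examples are the $[-1,1]$-valued $d$-juntas, and the $[-1,1]$-valued functions with Fourier support in any prescribed set.

\section{Simulating Arbitrary Embeddings of the Boolean Cube}
\label{sec:embeddings}
The proofs share one plan. We write the embedding, or the part of it that matters for low-degree functions, in terms of squares $VV^\dagger$. Averaging over shifts turns each square into a phase embedding whose input state is given by the Fourier spectrum of $V$. The main task is to find factors $V$ with spectrum concentrated on low weights.

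\subsection{Phase Embeddings}
For a measure $\mu:\B^n\to[0,\infty)$ with mass $|\mu|:=\sum_s\mu(s)$, define
\begin{equation}
\ket{\psi_\mu(b)}:=\mathsf Z^{(b)}\sum_s\sqrt{\mu(s)}\ket s=\sum_s\sqrt{\mu(s)}\,\chi_s(b)\ket s,
\qquad \mathsf Z^{(b)}:=\bigotimes_{i=1}^n\mathsf Z^{b_i}.
\end{equation}
When $|\mu|=1$, we call this a \emph{phase embedding}. The uniform distribution gives the one in \cite{herman}. The measure, or the embedding, has \emph{weight} $k$ if $\mu(s)=0$ for $|s|>k$. All of the states then lie in one subspace of dimension $N_k$, so $\lceil\log_2N_k\rceil=O(k\log n)$ qubits store them. These are the states produced by $k$ nonadaptive quantum queries to $b$~\cite{montanaro}.

Let $\cE(\mu)$ be the set of functions $b\mapsto\bra{\psi_\mu(b)}O\ket{\psi_\mu(b)}$ with $O$ Hermitian and $\|O\|\le1$. If every member of $\cF$ is within $\varepsilon$ of $\cE(\mu)$, then the phase embedding given by $\mu/|\mu|$ expresses $\cF$ with norm $|\mu|$ and error $\varepsilon$. Substituting $M_{s,t}=\sqrt{\mu(s)\mu(t)}\,O_{s,t}$ shows that $h\in\cE(\mu)$ if and only if there is a Hermitian $M$ with
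\begin{equation}
\label{eqn:sdp}
h=\sum_{s,t}M_{s,t}\chi_{s\oplus t},\qquad -\operatorname{diag}(\mu)\preceq M\preceq\operatorname{diag}(\mu).
\end{equation}

\begin{lemma}
\label{lem:calc}
Let $\mu$ and $\nu$ be measures.
\begin{enumerate}
\item[(a)] $\cE(\mu)+\cE(\nu)\subseteq\cE(\mu+\nu)$, and $c\,\cE(\mu)\subseteq\cE(|c|\mu)$ for $c\in\mathbb R$. The set $\cE(\mu)$ is closed under shifts and under $T_r$ for $|r|\le1$.
\item[(b)] $\cE(\mu(u\oplus\cdot))=\cE(\mu)$ for every $u\in\B^n$.
\item[(c)] Every $h\in\cE(\mu)$ is within $(\sqrt{|\mu|}+\sqrt{|\nu|})\,(\sum_s|\mu(s)-\nu(s)|)^{1/2}$ of $\cE(\nu)$.
\item[(d)] For $0<r\le1$, one has $T_r\cE(\mu)\subseteq\sum_{w\in\B^n}\cE(\mu^w)$, where
\[
\mu^w(s):=\mu(s)\,(1-r^2)^{|w|}\,r^{2(|s|-|w|)}\,\mathbf 1[w\subseteq s].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Sums and multiples are immediate from \eqref{eqn:sdp}, and they show that $\cE(\mu)$ is convex. A shift by $a$ conjugates $O$ by $\mathsf Z^{(a)}$, and $T_r$ is an average of shifts. This proves (a). For (b), use the matrix $M_{u\oplus s,u\oplus t}$. For (c), keep the same observable and note that $\|\psi_\mu(b)-\psi_\nu(b)\|_2^2\le\sum_s|\mu(s)-\nu(s)|$.

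For (d), let $K_w$ be diagonal with entries $K_w(s)=(1-r^2)^{|w|/2}r^{|s|-|w|}\mathbf 1[w\subseteq s]$. Then $K_wMK_w$ satisfies the constraint in \eqref{eqn:sdp} for $\mu^w$. The binomial theorem, applied to the subsets of $s\cap t$, gives $\sum_wK_w(s)K_w(t)=r^{|s\oplus t|}$. Hence the corresponding functions sum to $T_rh$.
\end{proof}

Next, fix Hermitian matrices $O_a$ with $\|O_a\|\le1$, one for each $a\in\B^n$. For a Hermitian-valued function $A$, define
\begin{equation}
\label{eqn:bracket}
[A](b):=\E_a\Tr[O_aA(a\oplus b)].
\end{equation}
This linear map sends $\widehat A(s)\chi_s$ to a multiple of $\chi_s$, so it commutes with $T_r$ and with truncation of the degree. Moreover, $\|[A]\|_\infty\le\E\|A\|_1$.

\begin{lemma}
\label{lem:square}
For a matrix-valued function $V$, not necessarily square, let $\mu_V(s):=\|\widehat V(s)\|_2^2$. Then $|\mu_V|=\E\|V\|_2^2$ and $[VV^\dagger]\in\cE(\mu_V)$.
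\end{lemma}
\begin{proof}
The first claim is Parseval's identity. Expanding $V$ gives $[VV^\dagger]=\sum_{s,t}M_{s,t}\chi_{s\oplus t}$ for the Hermitian matrix
\[
M_{s,t}=\E_a\,\chi_{s\oplus t}(a)\Tr[\widehat V(s)^\dagger O_a\widehat V(t)].
\]
For a complex vector $z$, put $V_z:=\sum_tz_t\widehat V(t)\chi_t$. Then
\[
|z^\dagger Mz|=\big|\E_a\Tr[V_z(a)^\dagger O_aV_z(a)]\big|\le\E\|V_z\|_2^2=\sum_t\mu_V(t)|z_t|^2,
\]
which is the constraint in \eqref{eqn:sdp}.
\end{proof}

Shift closure is used as follows. Suppose that $\rho$ expresses a shift-closed class $\cF$ with norm one and error $\varepsilon$. Given $f\in\cF$, let $O_a$ be the observable for the function $f(a\oplus\cdot)$. Every term in \eqref{eqn:bracket} is then within $\varepsilon$ of $f(b)$, so
\begin{equation}
\label{eqn:selfreduce}
\|[\rho]-f\|_\infty\le\varepsilon .
\end{equation}
The map $[\,\cdot\,]$ depends on $f$, but the measures in Lemma~\ref{lem:square} do not. One phase embedding will therefore serve the whole class.

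We suppress the seed from now on. Each factorization below is carried out for every value of $\omega$, and the resulting functions and measures are averaged using Lemma~\ref{lem:calc}(a). Equation \eqref{eqn:selfreduce} holds for the average. The bounds on the measures are linear, so they are preserved.

\subsection{Simulation Without Increasing the Norm}
The square root of an embedding can have high degree, even on one qubit. We show that a small amount of input noise prevents this. The statement is a matrix-valued analog, on the cube, of the reverse logarithmic Sobolev inequality for diffusions~\cite{bgl}.

Let $E_i$ be the operator that averages over the $i$th bit. For a function $A$ with positive semidefinite values, define
\begin{equation}
\Phi(A):=\E\Tr[A\ln A],\qquad J_i(A):=\Phi(A)-\Phi(E_iA).
\end{equation}

\begin{lemma}
\label{lem:entropy}
Let $A$ take values in the positive semidefinite $D\times D$ matrices. Suppose that $\Tr A(b)\le\beta$ for all $b$ and that $\alpha:=\E\Tr A>0$.
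\begin{enumerate}
\item[(a)] $\sum_{s\ni i}\mu_{\sqrt A}(s)\le J_i(A)$ for every $i\in[n]$.
\item[(b)] For $0<r<1$,
\[
\sum_s|s|\,\mu_{\sqrt{T_rA}}(s)\le\frac r{1-r}\,\alpha\ln\frac{D\beta}{\alpha}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For scalars, $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. Let $X$ and $Y$ be positive semidefinite, with the support of $X$ inside that of $Y$. Apply the scalar inequality to each pair of eigenvalues, weighted by the squared overlap of the eigenvectors. This gives
\[
\Tr[X(\ln X-\ln Y)-X+Y]\ge\|\sqrt X-\sqrt Y\|_2^2 .
\]
Take $X=A(b)$ and $Y=E_iA(b)$, and average over $b$. We obtain
\begin{equation}
\label{eqn:relent}
J_i(A)=\E\Tr[A(\ln A-\ln E_iA)]\ge\E\|\sqrt A-\sqrt{E_iA}\|_2^2 .
\end{equation}
The function $\sqrt{E_iA}$ has no Fourier coefficient at any $s\ni i$, so Parseval's identity gives (a).

By the equality in \eqref{eqn:relent} and joint convexity of quantum relative entropy, $J_i$ is convex. It is also invariant under shifts, so averages of shifts do not increase it. Put $R_i:=r\,\mathrm{id}+(1-r)E_i$, which is such an average, and let $A_i:=R_i\cdots R_1A$. Thus $A_0=A$ and $A_n=T_rA$.

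Since $J_i(E_iA_{i-1})=0$, convexity gives $J_i(A_i)\le rJ_i(A_{i-1})$. Since $E_iA_i=E_iA_{i-1}$, it follows that
\[
\Phi(A_{i-1})-\Phi(A_i)=J_i(A_{i-1})-J_i(A_i)\ge\frac{1-r}{r}J_i(A_i)\ge\frac{1-r}{r}J_i(T_rA).
\]
Sum over $i$ and apply (a) to $T_rA$. The left side of (b) is then at most $\frac r{1-r}(\Phi(A)-\Phi(T_rA))$. All eigenvalues of $A(b)$ are at most $\beta$, so $\Phi(A)\le\alpha\ln\beta$. The mean eigenvalue of $T_rA$ is $\alpha/D$, so Jensen's inequality gives $\Phi(T_rA)\ge\alpha\ln(\alpha/D)$.
\end{proof}

\begin{theorem}
\label{thm:equal}
Let $\cF$ be a shift-closed class of functions $\B^n\to[-1,1]$ of degree at most $d$. If an $m$-qubit embedding expresses $\cF$ with norm one and error $\varepsilon$, then a phase embedding of weight $k=\lceil23md^2/\eta^3\rceil$ expresses $\cF$ with norm one and error $\varepsilon+\eta$.
\end{theorem}
\begin{proof}
For $0<r<1$, let $\mu:=\mu_{\sqrt{T_r\rho}}$, which is a probability distribution. Lemma~\ref{lem:square} gives $T_r[\rho]=[T_r\rho]\in\cE(\mu)$. Together with \eqref{eqn:selfreduce} and Lemma~\ref{lem:entropy}(b), this shows that
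\begin{equation}
\label{eqn:noisy}
T_rf\text{ is within $\varepsilon$ of }\cE(\mu)\text{ for all }f\in\cF,\qquad\sum_s|s|\mu(s)\le\frac{m\ln2}{1-r}.
\end{equation}
Choose $r=1-\eta/(2d^2)$. By Lemma~\ref{lem:poly}(a), $\|f-T_rf\|_\infty\le\eta/2$. By Markov's inequality, the strings of weight above $k$ have mass at most $(2\ln2/23)\eta^2\le\eta^2/16$. By Lemma~\ref{lem:calc}(c), removing them adds error at most $\eta/2$. The remaining measure has weight $k$ and mass at most one.
\end{proof}

At constant $\eta$, no embedding can therefore save more than a factor $O(d^2\log n)$ in qubits over phase embeddings on such a class. The degree was used only to bound $\|f-T_rf\|_\infty$. The same proof applies to any shift-closed class for which this quantity is at most $\eta/2$, and it gives weight $O(m/((1-r)\eta^2))$.

\subsection{Exact Simulation with Logarithmically Many Qubits}
We now make the number of qubits independent of $m$. Define
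\begin{equation}
\Lambda_{m,d}:=(d+1)\big(16e\lceil m/d\rceil\big)^{d/2}.
\end{equation}
The next lemma is dual to a noncommutative Khintchine inequality for polynomials, of the kind proved by Haagerup and Pisier~\cite{hp}. We give a direct proof by the trace method, which provides the dependence on $d$ that we need.

\begin{lemma}
\label{lem:factor}
Let $\rho$ map $\B^n$ to $m$-qubit density matrices. There are matrix-valued functions $V_+$ and $V_-$ of degree at most $d$ such that
\[
\rho^{\le d}=V_+V_+^\dagger-V_-V_-^\dagger,\qquad\E\|V_+\|_2^2+\E\|V_-\|_2^2\le\Lambda_{m,d}.
\]
\end{lemma}
\begin{proof}
Consider the real space of Hermitian-valued functions of degree at most $d$, with inner product $\E\Tr[GA]$. Let $\mathcal C$ be the convex hull of the functions $\frac12(uv^\dagger+vu^\dagger)$. Here $u,v:\B^n\to\mathbb C^{2^m}$ are homogeneous of degrees $i$ and $j$ with $i+j\le d$, and $\E\|u\|_2^2,\E\|v\|_2^2\le1$. The set $\mathcal C$ is compact.

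It suffices to prove that $\rho^{\le d}\in\Lambda_{m,d}\,\mathcal C$. Indeed, with $w_\pm=(u\pm v)/2$, each generator equals $w_+w_+^\dagger-w_-w_-^\dagger$, and $\E\|w_+\|_2^2+\E\|w_-\|_2^2\le1$. We can then take the vectors $w_\pm$, scaled by the square roots of their coefficients, as the columns of $V_\pm$.

Fix $G$ in the space, and let $K_{j,i}$ be the block matrix $(\widehat G(y\oplus x))_{|y|=j,\,|x|=i}$. The inner product of $G$ with a generator is
\[
\operatorname{Re}\E[v^\dagger Gu]=\operatorname{Re}\sum_{y,x}\widehat v(y)^\dagger\,\widehat G(y\oplus x)\,\widehat u(x).
\]
Its maximum over $\mathcal C$ is therefore $\kappa:=\max_{i+j\le d}\|K_{j,i}\|$. Also, $\E\Tr[G\rho^{\le d}]=\E\Tr[G\rho]\le\E\|G\|$. By the separation theorem, it remains to prove that
\begin{equation}
\label{eqn:khintchine}
\E\|G\|\le\Lambda_{m,d}\,\kappa .
\end{equation}

Let $F_{j,i}$ be obtained from $K_{j,i}$ by setting the blocks with $x\cap y\ne\varnothing$ to zero. For a uniformly random $R\subseteq[n]$, keep only the rows $y\subseteq R$ and the columns $x\subseteq[n]\setminus R$ of $K_{j,i}$. The expectation of the resulting matrix is $2^{-i-j}F_{j,i}$. Hence $\|F_{j,i}\|\le2^d\kappa$.

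Put $q:=\lceil m/d\rceil$ and $L:=qd$. Let $G_L:=(\widehat G(t\oplus s))_{|t|,|s|\le L}$. This is multiplication by $G$, compressed to vector-valued functions of degree at most $L$. For $|s|\le L$ and $\xi\in\mathbb C^{2^m}$, define
\[
U_i(\ket s\otimes\xi):=\sum_{x\subseteq s,\ |x|=i}\ket x\otimes\xi\otimes\ket{s\setminus x}.
\]
Different strings $s$ have orthogonal images, so $\|U_i\|^2\le\binom Li$. We claim that
\[
G_L=\sum_{i+j\le d}U_j^\dagger(F_{j,i}\otimes\mathbb I)U_i .
\]
A contribution to block $(t,s)$ on the right requires $s\setminus x=t\setminus y$ and $x\cap y=\varnothing$. These conditions force $x=s\setminus t$ and $y=t\setminus s$, and the contribution is then $\widehat G(t\oplus s)$. If $|t\oplus s|>d$, both sides vanish. This proves the claim.

The sum has at most $(d+1)^2$ terms. The Cauchy--Schwarz inequality and Vandermonde's identity give
\[
\|G_L\|\le2^d\kappa\sum_{i+j\le d}\sqrt{\binom Li\binom Lj}
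\le2^d\kappa\,(d+1)\Big(\sum_{l\le d}\binom{2L}l\Big)^{1/2}
\le2^d\kappa\,(d+1)(2eq)^{d/2}.
\]
Finally, multiplying a constant vector by $G$ up to $q$ times never produces a degree above $L$. Summing over an orthonormal basis of vectors $\xi$, we obtain
\[
\E\Tr G^{2q}=\sum_\xi\E\|G^q\xi\|_2^2\le2^m\|G_L\|^{2q}.
\]
Therefore $\E\|G\|\le2^{m/(2q)}\|G_L\|\le2^{d/2}\|G_L\|$, which proves \eqref{eqn:khintchine}.
\end{proof}

\begin{theorem}
\label{thm:log}
Fix an $m$-qubit embedding and a degree $d$.
\begin{enumerate}
\item[(a)] If the embedding expresses a shift-closed class $\cF$ of degree at most $d$ exactly with norm one, then a phase embedding of weight $d$ expresses $\cF$ exactly with norm $\Lambda_{m,d}$.
\item[(b)] There are pure states $\ket{\varphi(b)}$ on $\lceil\log_2N_d\rceil$ qubits and scalars $\lambda(b)\ge0$, with $\E\lambda^2\le9^d\Lambda_{m,d}^2$, that have the following property. For every model $h$ of norm one on the given embedding, there is a Hermitian $O'$ with $\|O'\|\le1$ such that
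\[
h^{\le d}(b)=\lambda(b)\bra{\varphi(b)}O'\ket{\varphi(b)}\qquad\forall b\in\B^n .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), Equation \eqref{eqn:selfreduce} gives $f=[\rho]$. Since $f$ has degree at most $d$, we also have $f=[\rho^{\le d}]$. By Lemmas~\ref{lem:factor}, \ref{lem:square} and \ref{lem:calc}(a), $f\in\cE(\mu_{V_+}+\mu_{V_-})$. This measure has weight $d$ and mass at most $\Lambda_{m,d}$.

For (b), stack the columns of $V_+(b)$ and $V_-(b)$ into one vector $w(b)$. If there is a seed, include the columns for each $\omega$, multiplied by the square root of its probability. Then $h^{\le d}=w^\dagger\widetilde Ow$, where $\widetilde O$ is a direct sum of copies of $\pm O_\omega$. Every $w(b)$ lies in the span of the at most $N_d$ Fourier coefficients of $w$. Let $O'$ be the compression of $\widetilde O$ to this span, let $\lambda:=\|w\|_2^2$, and let $\varphi:=w/\|w\|_2$, chosen arbitrarily where $w=0$.

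Bonami's inequality states that $\E g^4\le9^d(\E g^2)^2$ for real $g$ of degree at most $d$~\cite{odonnell}. Applying it to the real coordinates $w_l$ of $w$ gives $(\E\lambda^2)^{1/2}\le\sum_l(\E w_l^4)^{1/2}\le3^d\Lambda_{m,d}$.
\end{proof}

Part (b) needs no symmetry. It reproduces every function of degree at most $d$ that the embedding expresses exactly with norm one. For a uniformly random input, the expected number of shots at precision $\delta$ is $O(9^d\Lambda_{m,d}^2/\delta^2)$, which does not depend on $n$.

Part (a) replaces the search over all embeddings by a convex problem. Define
\begin{equation}
\Gamma_d(\cF):=\inf\{|\mu|:\ \mu\text{ has weight $d$ and }\cF\subseteq\cE(\mu)\}.
\end{equation}
If $\cF$ consists of the shifts of finitely many functions, then by \eqref{eqn:sdp} this is a semidefinite program with one $N_d\times N_d$ matrix variable for each of those functions.

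\begin{corollary}
\label{cor:sdp}
Let $\cF$ be a shift-closed class of degree at most $d$. Every $m$-qubit embedding that expresses $\cF$ exactly needs norm at least $\Gamma_d(\cF)/\Lambda_{m,d}$. Every norm above $\Gamma_d(\cF)$ is attained on $\lceil\log_2N_d\rceil$ qubits.
\end{corollary}
\begin{proof}
If norm $\Lambda$ is attained, apply Theorem~\ref{thm:log}(a) to $\cF/\Lambda$. The second claim follows from the definition.
\end{proof}

In particular, for fixed $d$, such a class has an exact representation with polylogarithmically many qubits and polylogarithmic norm if and only if $\Gamma_d(\cF)$ is polylogarithmic in $n$.

\subsection{Intermediate Numbers of Qubits}
We next interpolate between Theorems~\ref{thm:equal} and~\ref{thm:log}. More noise lowers the weight, and Lemma~\ref{lem:poly}(b) removes that noise at a cost in norm. However, this also amplifies errors, and the tail bound from Markov's inequality becomes too weak. We obtain an exponential tail by applying Lemma~\ref{lem:entropy} repeatedly to the residual error.

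\begin{lemma}
\label{lem:tail}
Fix an $m$-qubit embedding $\rho$ and an integer $p\ge1$, and let $L:=16p(m+2p)$. There is a measure $\mu$ with $\sum_s\mu(s)e^{2|s|/L}\le2$ such that $T_{1/2}[\rho]$ is within $2^{-p}$ of $\cE(\mu)$ for every choice of the observables in \eqref{eqn:bracket}.
\end{lemma}
\begin{proof}
Let $\gamma:=2^{-1/p}$, so that $\gamma/(1-\gamma)\le p/\ln2$. Starting from $A_0=\rho$, we construct Hermitian-valued functions $A_0,\dots,A_p$ with
\begin{equation}
\label{eqn:induct}
\max_b\|A_i(b)\|_1\le2^i,\qquad\E\|A_i\|_1\le2^{-i}.
\end{equation}
Given $A_i$ with $i<p$, let $A_i^+$ and $A_i^-$ be its positive and negative parts. Define
\[
S_\pm:=\sqrt{T_\gamma A_i^\pm},\qquad V_\pm:=T_{\exp(-1/L)}S_\pm,\qquad A_{i+1}:=T_\gamma A_i-V_+^2+V_-^2 .
\]
Let $S:=\operatorname{diag}(S_+,S_-)$ and $V:=\operatorname{diag}(V_+,V_-)$. Both $\|S\|_2^2$ and $\|V\|_2^2$ are at most $2^i$ pointwise and at most $2^{-i}$ on average.

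Apply Lemma~\ref{lem:entropy}(b) to $\operatorname{diag}(A_i^+,A_i^-)$, with $D=2^{m+1}$, $\beta=2^i$ and $\alpha\le2^{-i}$. (If $\alpha=0$, all of the functions vanish.) The function $\alpha\mapsto\alpha\ln(D\beta/\alpha)$ is increasing on $(0,1]$. Using also $(1-e^{-x})^2\le x$, we obtain
\[
\E\|S-V\|_2^2\le\frac1L\sum_s|s|\mu_S(s)\le\frac{2^{-i}p(m+1+2i)}L\le\frac{2^{-i}}{16}.
\]
Now $\|A_{i+1}\|_1\le\|S^2-V^2\|_1$. The right side is at most $\|S\|_2^2+\|V\|_2^2\le2^{i+1}$. It is also at most $(\|S\|_2+\|V\|_2)\|S-V\|_2$, whose mean is at most $2^{-i-1}$ by the Cauchy--Schwarz inequality. This proves \eqref{eqn:induct} for $i+1$.

Put $\mu_i:=\mu_V$ and $h_i:=[V_+^2-V_-^2]$. Then $h_i\in\cE(\mu_i)$ by Lemma~\ref{lem:square}, and $\sum_s\mu_i(s)e^{2|s|/L}=|\mu_S|\le2^{-i}$. Iterating the identity $T_\gamma[A_i]=h_i+[A_{i+1}]$ gives
\[
T_{1/2}[\rho]=\sum_{i=0}^{p-1}T_\gamma^{\,p-1-i}h_i+[A_p].
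\]
The last term is at most $2^{-p}$ in absolute value. The result follows from Lemma~\ref{lem:calc}(a) with $\mu=\sum_i\mu_i$.
\end{proof}

\begin{theorem}
\label{thm:tradeoff}
Suppose that an $m$-qubit embedding expresses a shift-closed class $\cF$ of degree at most $d$ exactly with norm one. For an integer $1\le k\le m$, put
\[
\Lambda:=2(16m/k)^{d/2},\qquad p:=\lceil\log_2(3\Lambda/\eta)\rceil .
\]
Then a phase embedding of weight $48kp^3$ expresses $\cF$ with norm $\Lambda$ and error $\eta$.
\end{theorem}
\begin{proof}
Take $\mu$ and $L$ from Lemma~\ref{lem:tail}, and let $r:=\sqrt{k/m}$. Let $\nu$ be the image of $\mu$ when each element of $s$ is kept independently with probability $r^2$. In the notation of Lemma~\ref{lem:calc}(d), $\nu=\sum_w\mu^w(w\oplus\cdot)$. Parts (a), (b) and (d) of that lemma give $T_r\cE(\mu)\subseteq\cE(\nu)$. Thus $T_{r/2}f$ is within $2^{-p}$ of $\cE(\nu)$ for every $f\in\cF$.

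We have $|\nu|=|\mu|\le2$. With $z:=1+2/(Lr^2)$,
\[
\sum_s\nu(s)z^{|s|}=\sum_s\mu(s)(1+2/L)^{|s|}\le2 .
\]
Moreover, $\log_2z\ge\min\{1,2/(Lr^2)\}$ and $\max\{2p,pLr^2\}\le48kp^3$. The mass of $\nu$ above weight $48kp^3$ is therefore at most $2\cdot4^{-p}$. Let $\nu'$ be the measure with this part removed. By Lemma~\ref{lem:calc}(c), $T_{r/2}f$ is within $5\cdot2^{-p}$ of $\cE(\nu')$.

Apply Lemma~\ref{lem:poly}(b) with $r/2$ in place of $r$. Its coefficients satisfy $c:=\sum_j|c_j|\le(4/r)^d=\Lambda/2$. Hence $f$ is within $5c\,2^{-p}\le\eta$ of $\cE(c\nu')$, and $|c\nu'|\le\Lambda$.
\end{proof}

\subsection{A Product Embedding for Permutation-Closed Classes}
The input states above depend on the embedding being simulated. This dependence disappears if $\cF$ is also closed under permutations of the input bits. For $0<K\le n/2$, define
\begin{equation}
\label{eqn:product}
\ket{\phi_K(b)}:=\bigotimes_{i=1}^n\Big(\sqrt{1-K/n}\,\ket0+(-1)^{b_i}\sqrt{K/n}\,\ket1\Big).
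\end{equation}
This is the phase embedding $\mathsf Z^{(b)}\mathsf H^{\otimes n}$ of \cite{herman} with each Hadamard gate replaced by a smaller rotation. It is also a qubit analog of the coherent-state encoding in \cite{al}. By Chernoff's bound and Lemma~\ref{lem:calc}(c), truncating it to weight $\lceil2K\rceil$ changes a model of norm one by at most $2e^{-K/6}$.

We use the following consequence of translated Poisson approximation, due to R\"ollin~\cite{rollin} and Barbour and Lindvall~\cite{bl}; both estimates are restated in \cite{dds}. If $X$ and $X'$ are sums of independent Bernoulli variables, each sum having variance at least $v\ge1$, then
\begin{equation}
\label{eqn:tp}
d_{\mathrm{TV}}(X,X')\le C_0\Big(\frac{|\E X-\E X'|+1}{\sqrt v}+\frac{|\operatorname{Var}X-\operatorname{Var}X'|}{v}\Big)
\end{equation}
for an absolute constant $C_0$. The proof below also uses the fact that the environment of a noise channel learns the weight approximately, an idea familiar from noisy quantum metrology~\cite{escher}.

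\begin{theorem}
\label{thm:product}
There is an absolute constant $C$ such that the following holds with $K=\min\{n/2,\,Cmd^4/\eta^6\}$. Let $\cF$ be a class of functions $\B^n\to[-1,1]$ of degree at most $d$ that is closed under shifts and permutations. If an $m$-qubit embedding expresses $\cF$ with norm one and error $\varepsilon$, then $\phi_K$ expresses $\cF$ with norm one and error $\varepsilon+\eta$.
\end{theorem}
\begin{proof}
If $K=n/2$, the states \eqref{eqn:product} are orthonormal and express every $[-1,1]$-valued function. Assume that $K<n/2$. Put $\delta:=\eta/(4d^2)$ and $r:=1-\delta$, and take $\mu$ as in \eqref{eqn:noisy}. Since $\cF$ is closed under permutations, \eqref{eqn:noisy} also holds for each permuted copy of $\mu$. By Lemma~\ref{lem:calc}(a), it holds for their average. We may thus assume that $\mu$ is permutation invariant.

Draw $s$ from $\mu$, and include each element of $s$ in a set $w$ independently with probability $1-r^2$. The joint law of $(s,w)$ is $\mu^w(s)$. Given $s$, the variable $a:=|w|/(1-r^2)$ has mean $|s|$ and variance at most $|s|/\delta$. Consequently,
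\begin{equation}
\label{eqn:estimate}
\E a\le m/\delta,\qquad\E\big|a-|s|\big|\le\sqrt m/\delta .
\end{equation}
Given $w$, draw a string $u$ with independent bits of mean $\theta$. We take $\theta:=(K-a)/(n-2a)$ if $a\le K/2$, and $\theta:=0$ otherwise. Let $\pi'$ be the law of $s\oplus u$. Since $u$ is independent of $s$ given $w$, Lemma~\ref{lem:calc}(a), (b) and (d) give $T_r\cE(\mu)\subseteq\cE(\pi')$. Thus $T_{r^2}f$ is within $\varepsilon$ of $\cE(\pi')$. By Lemma~\ref{lem:poly}(a), $f$ is within $\varepsilon+\eta/2$ of $\cE(\pi')$.

Let $\pi$ be the product distribution with bits of mean $K/n$, so that $\phi_K=\psi_\pi$. Both $\pi$ and $\pi'$ are permutation invariant, so their total variation distance equals that of their weight distributions. Condition on $(s,w)$ with $a\le K/2$. Then $K/(2n)\le\theta\le K/n$ and $K/n-\theta\le a/n$. The weight $|s\oplus u|$ is a sum of independent Bernoulli variables with mean $K+(|s|-a)(1-2\theta)$ and variance $n\theta(1-\theta)$. This variance differs from $K(1-K/n)$ by at most $a$, and both are at least $K/4$.

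The event $a>K/2$ has probability at most $2m/(\delta K)$. Equations \eqref{eqn:tp} and \eqref{eqn:estimate} therefore give
\[
d_{\mathrm{TV}}(\pi,\pi')=O\Big(\frac{\sqrt m}{\delta\sqrt K}+\frac m{\delta K}\Big)=O\big(\eta^2/\sqrt C\big).
\]
For large $C$, this is at most $\eta^2/32$. By Lemma~\ref{lem:calc}(c), replacing $\pi'$ with $\pi$ adds error at most $\eta/2$.
\end{proof}

\section{Examples}
\label{sec:examples}
\subsection{Sharpness}
Two simple classes show that the main parameters in Section~\ref{sec:embeddings} cannot be improved.

\begin{theorem}
\label{thm:sharp}
The following lower bounds hold for phase embeddings.
\begin{enumerate}
\item[(a)] Let $d\le m\le n$. The class $\{\pm\chi_u:u\subseteq[m],\,|u|=d\}$ is expressed exactly on $m$ qubits with norm one. A phase embedding of weight $k\ge1$ that expresses it with error $1/2$ needs norm at least $\frac12(m/(4e^2k))^{d/2}$.
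\item[(b)] Let $d\ge3$, and let $m$ be divisible by $3$. For a suitable $n$, some shift-closed class of $[-1,1]$-valued functions of degree at most $d$ is expressed on $m$ qubits with norm one and error $1/4$, while a phase embedding that expresses it with norm one and error $1/3$ needs weight $\Omega(md^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), storing the first $m$ bits expresses the class. Suppose that each $\chi_u$ is within $1/2$ of $\cE(\mu)$, where $\mu$ has weight $k$. Comparing Fourier coefficients at $u$ gives $\sum_s\sqrt{\mu(s)\mu(s\oplus u)}\ge1/2$.

Sum over $u$, and group the pairs $(s,t)=(s,s\oplus u)$ by $i=|s\setminus t|$ and $j=|t\setminus s|$. Within a group, each $s$ has at most $\binom ki\binom mj$ partners and each $t$ has at most $\binom kj\binom mi$. Two applications of the Cauchy--Schwarz inequality give
\[
\frac12\binom md\le|\mu|\sum_{i+j=d}\sqrt{\binom ki\binom kj\binom mi\binom mj}\le|\mu|\sqrt{\binom{2k}d\binom{2m}d}\le|\mu|\Big(\frac{2e\sqrt{km}}d\Big)^d .
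\]
The claim follows from $\binom md\ge(m/d)^d$.

For (b), split the input into $m/3$ blocks of length $\ell:=\lfloor d^2/7\rfloor$. Define
\[
g(x):=C_d\big(1+(1-x)/\ell\big)\big/C_d(1+1/\ell).
\]
The denominator is at least $1+d^2/\ell\ge8$. Thus $g(0)=1$ and $|g(x)|\le1/8$ for $1\le x\le\ell$. Let $\cF$ consist of all shifts of the functions that apply $g$ to the Hamming weight of one block.

Let the seed select three uniformly random parities of each block, and store their values. To express a member of $\cF$, test whether the three values agree with those of its shift. The test passes with probability $1$ if the block equals the shift, and with probability $1/8$ otherwise. The error is at most $1/4$.

Now suppose that a phase embedding $\psi_\mu$ attains error $1/3$ with norm one. For every $i$, one of its models differs by at least $7/8-2/3=5/24$ between the inputs $\varnothing$ and $\{i\}$. This difference is at most $2\|\psi_\mu(\varnothing)-\psi_\mu(\{i\})\|_2=4(\sum_{s\ni i}\mu(s))^{1/2}$. Summing the squares over $i$ gives $\sum_s|s|\mu(s)=\Omega(n)=\Omega(md^2)$.
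\end{proof}

Taking $k=d$ in (a) shows that the norm in Theorem~\ref{thm:log}(a) is optimal up to a factor $2^{O(d)}$. For fixed $d$ and $\eta\le1/2$, it also shows that Theorem~\ref{thm:tradeoff} is optimal up to logarithmic factors. The exponent $d/2$ agrees with the bound of \cite{brw} for arbitrary encodings of parities. Part (b) concerns the weight, and it does not rule out storing a phase embedding on fewer qubits in some other way.

\subsection{Quadratic Forms}
The program in Corollary~\ref{cor:sdp} can sometimes be solved by hand. Let $A$ be a real symmetric matrix with zero diagonal, and let $\cF_A$ consist of all shifts and permutations of $\sum_{i,j}A_{ij}(-1)^{b_i+b_j}$. We claim that
\begin{equation}
\Gamma_2(\cF_A)=\Theta(n\|A\|).
\end{equation}
For the upper bound, give mass $\|A\|$ to each string of weight one and take $M=A$ in \eqref{eqn:sdp}.

For the lower bound, averaging over permutations lets us assume that $\mu(s)=\mu_{|s|}$, where $\mu_j\le|\mu|/\binom nj$. Equation \eqref{eqn:sdp} gives, for $i\ne j$,
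\[
A_{ij}=\operatorname{Re}\Big(M_{\varnothing,\{i,j\}}+M_{\{i\},\{j\}}+\sum_{l\ne i,j}M_{\{i,l\},\{j,l\}}\Big).
\]
As a matrix in $(i,j)$, the first term has Hilbert--Schmidt norm at most $\sqrt{2\mu_0\mu_2}$. Removing a diagonal at most doubles the operator norm, so the other two terms have norms at most $2\mu_1$ and $2n\mu_2$. Each of these is $O(|\mu|/n)$, which proves the claim.

Every exact $m$-qubit representation of $\cF_A$ therefore needs norm $\Omega(n\|A\|/m)$, whereas amplitude encoding attains norm $n\|A\|$ on $\lceil\log_2n\rceil$ qubits.

\section{Conclusion}
\label{sec:conclusion}
For shift-closed classes of bounded low-degree functions, the choice of an embedding reduces to the choice of an input state for one layer of $\mathsf Z$ gates. At constant additional error, QRACs, ensembles, classical preprocessing and fixed serial repetitions can save at most a factor $O(d^2\log n)$ in qubits (Theorem~\ref{thm:equal}). For exact representations, $O(d\log n)$ qubits suffice, at a cost in shots that is polynomial in $m$ for fixed $d$ (Theorem~\ref{thm:log}). Under permutation closure, the input state can be taken to be a product state (Theorem~\ref{thm:product}).

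Several questions remain. Without shift closure, Theorem~\ref{thm:log}(b) bounds the number of shots only on average, and we do not know whether a comparable bound holds for every input. We also do not know whether Theorems~\ref{thm:log}(a) and~\ref{thm:tradeoff} extend to classes that are expressed only approximately. Lastly, our simulations need not preserve the circuit size of the observables. A version that did would allow a comparison of embeddings under realistic limits on the trainable block.

\appendices
\section{The Hidden Partition Problem}
Fix a predicate $g:\B^t\to\{\pm1\}$ and a constant $\alpha\in(0,1)$. In the \emph{Boolean hidden partition problem}~\cite{dmbhp}, Alice holds $x\in\B^n$. Bob holds $\alpha n/t$ disjoint ordered blocks of $t$ coordinates, each with a label in $\{\pm1\}$. Either the value of $g$ on every block equals its label, or it differs from the label on every block. Bob must decide which case holds, with success probability $2/3$, after one message from Alice.

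The \emph{sign degree} of $g$ is the least degree of a real function whose product with $g$ is positive everywhere. As in \cite{bdkv}, our proof uses distributions that are dual to the sign degree and averages over blocks that are not being examined. The hypercontractive estimate used there is replaced by a reduction to a phase embedding.

\begin{theorem}
\label{thm:bhp}
If $g$ has sign degree $d\ge3$, then every one-way quantum protocol for this problem, with shared randomness but without prior entanglement, uses $\Omega(n^{1-1/\lceil d/2\rceil})$ qubits. The implied constant depends on $g$ and $\alpha$.
\end{theorem}
\begin{proof}
Consider a protocol with $m$ qubits. Set all labels to $+1$, and let Bob output $+1$ for agreement and $-1$ for disagreement. By linear programming duality, there are distributions $\nu_\pm$ on $g^{-1}(\pm1)$ under which each character of degree less than $d$ has the same mean. In particular, they have the same expected fraction $\theta$ of ones. Put
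\[
N:=\lfloor(1-\alpha)n/4\rfloor,\qquad W:=\lfloor\theta\alpha n\rfloor+2N .
\]

Let the players first apply a shared random permutation to the coordinates. On inputs $x$ of weight $W$, the expected output is then a function $P$ of the block contents alone. Set $P=0$ on contents that are incompatible with weight $W$. When each block is drawn independently from $\nu_+$ or $\nu_-$, the weight of any fixed collection of blocks is within $o(n)$ of its mean with probability $1-o(1)$. Hence $\E P\ge1/3-o(1)$ if all blocks follow $\nu_+$, and $\E P\le-1/3+o(1)$ if all follow $\nu_-$.

Divide the blocks into $O(1)$ groups, each covering at most $N/2$ coordinates. Switch the groups from $\nu_+$ to $\nu_-$ one at a time. Some switch changes $\E P$ by at least a constant $c>0$. Call that group \emph{active}, and let the other blocks keep the distributions that they have during this switch.

We now define an embedding of $b\in\B^N$. Alice samples the inactive blocks privately and writes them in fixed positions. She writes $b$ and its complement in $2N$ further positions. At least $2N$ positions remain, and she fills them so that the total weight is $W$. With probability $1-o(1)$, this requires between $N-o(n)$ and $3N/2+o(n)$ ones, independently of $b$. If it is impossible, she fills them arbitrarily. Her message is an $m$-qubit embedding $\rho(b)$ whose seed is the shared randomness.

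Let $\tau$ be an injection of the active coordinates into $[N]$, and let $a\in\B^N$. By choosing either a bit of $b$ or its complement for each active coordinate, Bob can place the active blocks so that they contain $(a\oplus b)_\tau$. Let $O_a$ be his observable for this placement. It depends only on the bits of $a$ in the image of $\tau$. Let $h_\tau:=[\rho]$ for these observables. Up to a uniform error $o(1)$, the value $h_\tau(z)$ is the mean of $P$ when the active blocks contain $z_\tau$.

Next, start from $\rho'=\rho$ and $I=[N]$. While some $i\in I$ has $J_i(\rho')>2m/N$, replace $\rho'$ by $E_i\rho'$ and delete $i$ from $I$. Here $J_i$ and $\Phi$ are averaged over the seed. Each step lowers $\Phi(\rho')\in[-m\ln2,0]$ by more than $2m/N$, so the process ends with $|I|\ge N/2$. By Lemma~\ref{lem:entropy}(a), the distribution $\mu:=\mu_{\sqrt{\rho'}}$ has mean weight at most $2m$. If $\tau$ maps into $I$, then $O_a$ does not depend on the deleted bits. Thus $h_\tau=[\rho']\in\cE(\mu)$ by Lemma~\ref{lem:square}.

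Put $v:=\lceil d/2\rceil$, and choose $\tau$ uniformly among the injections into $I$. Call a string \emph{bad} if it contains at least $v$ coordinates from the image of one active block. For every $k>0$, treating the strings of weight above $k$ separately gives
\[
\E_\tau\,\mu(\text{bad strings})\le\frac{2m}k+n2^t\Big(\frac{2k}N\Big)^v .
\]
Take $k=c_1n^{1-1/v}$, and suppose that $m\le c_1k$. If the constant $c_1$ is small enough, then for some $\tau$ the bad strings have mass at most $(c/8)^2$. By Lemma~\ref{lem:calc}(c), $h_\tau$ is within $c/4$ of a linear combination of characters $\chi_{s\oplus s'}$ in which neither $s$ nor $s'$ is bad.

Each such character involves at most $2v-2<d$ coordinates of every active block. Set the coordinates of $z$ outside these blocks to zero. The mean of the character is then the same whether the active blocks follow $\nu_+$ or $\nu_-$. The switch therefore changes $\E P$ by at most $c/2+o(1)$, which is a contradiction for large $n$. Hence $m>c_1^2n^{1-1/v}$.
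\end{proof}

Together with the upper bound $O(n^{1-1/\lceil d/2\rceil}\log n)$ of \cite{bdkv}, this determines the complexity up to a factor $O(\log n)$. For sign degree three, it raises the lower bound of \cite{bdkv} from $\Omega(n^{1/3})$ to $\Omega(n^{1/2})$.

\end{document}
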